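# Asymptotically Optimal Horizon for Identifying Generic 1D Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many Markov parameters of a 1D network of identical LTI systems are needed to determine one subsystem up to a similarity transformation. The subsystem has known order $n$, $m\le n$ inputs and $p\le n$ outputs, and the data are exact. For $n>\max\{p,m\}$, the realization theorem of Yu, Verhaegen and Hansson requires at least $2\lfloor n/\min\{p,m\}\rfloor+1$ Markov parameters. We prove that, for generic system matrices and fixed $p,m$ with $p+m\ge3$, the optimal number is $n\sqrt{2/(pm)}+O(1)$. Asymptotically, this is smaller by a factor of at least $\sqrt2$ than the number needed for an uncoupled system of the same dimensions. When $p$ and $m$ divide $n$, we find the exact threshold for generic uniqueness among nearby models. The results concern identifiability; no efficient algorithm attaining them is given.**

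## I. Introduction

Vehicle platoons and discretized partial differential equations lead to long chains of identical systems that interact through unmeasured states. One would like to identify such a chain from a short experiment on a few subsystems. The relevant quantity is the number $T$ of Markov parameters used, which we call the *horizon*. It is the duration of an impulse experiment, and it fixes how far the response spreads along the chain.

In [1], Yu, Verhaegen and Hansson recover $T$ Markov parameters from a cluster of radius at least $T$. They then prove, under rank conditions, that these parameters determine the subsystem up to similarity. Their conditions force a horizon of about $2n/\min\{p,m\}$ or more. In [2], a circulant network is split into independent modal systems. Realizing each mode by the classical theory [3], [4] generically needs $T\ge n/p+n/m$. In [5], generic hidden Markov models are realized from very short windows, but there each ordered product of transition matrices is observed separately, whereas a chain reveals only sums of such products. In [6], the related problem of recovering a scalar rational function from a Taylor polynomial is studied, and parameter counting is shown to be unreliable in three or more variables. We know of no earlier uniqueness result for the model of [1] below the horizon $n/p+n/m$.

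This paper determines how far the horizon of [1] can be reduced. Let $T^*$ be the least horizon that determines a generic subsystem of known order. For $p,m\le n$ and $p+m\ge3$, we prove

$$n\sqrt{\frac{2}{pm}}-\frac12\;\le\;T^*\;\le\;n\sqrt{\frac{2}{pm}}+7\sqrt{\frac{\max\{p,m\}}{\min\{p,m\}}}.\tag{1}$$

The optimal horizon thus follows the geometric mean of $n/p$ and $n/m$. For $p=2$ and $m=\lfloor n/2\rfloor$ it is of order $\sqrt n$, while the realization methods above need order $n$.

The lower bound in (1) is a parameter count. Showing that it is nearly attained takes two steps. *First*, we construct a triangular network for which the rank of the Jacobian reduces to a bivariate interpolation problem. We solve that problem by a degeneration in the spirit of the reduction method of Dumnicki and Jarnicki [7]. *Second*, we exclude distant alternative models by writing the time shift of the Markov parameters as a differential operator in the system matrices. For tensor decompositions, a passage from Jacobian rank to uniqueness is known by different means [8].

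Section II states the problem, and Section III examines the existing horizons. Section IV proves the rank theorem. Section V derives the bounds, which are compared in Section VI. Section VII concludes, and three proofs are given in the appendices.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. In particular, it holds for almost every stable network. The symbol $O(\lambda^{-k})$ refers to expansion at $\lambda=\infty$, and $X_{\mathcal I}$ is the principal submatrix of $X$ on the index set $\mathcal I$.

## II. Preliminaries and Problem Definition

The network of [1] is

$$\begin{aligned}x_i(k+1)&=A_0x_{i-1}(k)+A_1x_i(k)+A_2x_{i+1}(k)+Bu_i(k),\\ y_i(k)&=Cx_i(k),\qquad i=1,\dots,N,\end{aligned}$$

with $x_0=x_{N+1}=0$, $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. The matrices $A_0,A_1,A_2$ are called $A_l,A,A_r$ in [1]. We assume $1\le p,m\le n$ throughout.

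Our proofs allow the update to involve any number $d+1\ge2$ of consecutive states. Put $\theta=(A_0,\dots,A_d,B,C)$ and

$$A(z)=\sum_{i=0}^dA_iz^i,\qquad M_j(z)=CA(z)^jB.$$

For $d=2$, the coefficients of the Markov parameter $M_j$ are the blocks $F_{j,k}$ of [1]. Let $\Phi_T(\theta)$ list the coefficients of $M_0,\dots,M_{T-1}$. It has $pm\,\nu(T)$ entries, where

$$\nu(T)=d\binom T2+T\qquad(\nu(T)=T^2\text{ for }d=2).$$

These data are what a $T$-step experiment reveals in the interior of the chain. Indeed, let $d=2$ and $T\le i\le N+1-T$, and start the network at rest. A walk of length less than $T$ from node $i$ cannot leave the chain. Hence, whatever the inputs, $y_i(1),\dots,y_i(T)$ depend on $\theta$ only through $\Phi_T(\theta)$. Conversely, the responses to impulses at node $i$ display all of $\Phi_T(\theta)$ within distance $T-1$.

Two tuples are *similar* if $A_i'=Q^{-1}A_iQ$, $B'=Q^{-1}B$ and $C'=CQ$ for a constant real matrix $Q$.

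**Definition 1.** *The tuple $\theta$ is* determined at horizon $T$ *if every real tuple $\theta'$ of the same dimensions with $\Phi_T(\theta')=\Phi_T(\theta)$ is similar to $\theta$. It is* isolated at horizon $T$ *if this holds for all $\theta'$ in a neighborhood of $\theta$.*

**Problem:** Find the least horizon $T^*$ at which a generic $\theta$ is determined.

No genericity is imposed on the competitor $\theta'$. In the sequel,

$$\alpha=\lceil n/p\rceil,\qquad\beta=\lceil n/m\rceil.$$

## III. Horizons of the existing realization methods

Theorem 2 of [1] uses $T=s-1$ Markov parameters, with $s$ even and $n>\max\{p,m\}$. It assumes that a matrix $\mathbf O_{j,s/2}$ with $jn$ columns and $p\sum_{0\le i<s/2}(j-2i)$ rows has full column rank. This forces $ps/2>n$, and the dual assumption forces $ms/2>n$. Therefore

$$T\ge2\lfloor n/\min\{p,m\}\rfloor+1.\tag{2}$$

A method that realizes $(A(z_0),B,C)$ separately at each spatial frequency $z_0$ must recover $n(p+m)$ invariants from $pmT$ numbers. Generically it needs

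$$T\ge n/p+n/m,\tag{3}$$

just as for an uncoupled system. The next example shows what such a method overlooks.

**Example 1.** *Take $d=2$, $n=3$, $p=m=1$ and $T=5$, one less than (3) permits. The Cayley–Hamilton theorem gives*

$$M_{j+3}+a_1M_{j+2}+a_2M_{j+1}+a_3M_j=0,\qquad j=0,1,$$

*with $\deg a_i\le2i$. At each frequency these are two equations in three unknowns. The homogeneous system is solved by*

$$(a_1,a_2,a_3)=(M_0M_2-M_1^2,\;M_1M_2-M_0M_3,\;M_1M_3-M_2^2).$$

*If these minors are coprime and have degrees $4,6,8$, then no nonzero homogeneous solution meets the degree bounds $2,4,6$. The $a_i$, and hence all $M_j$, are then determined.*

## IV. A rank theorem for truncated Markov sequences

### A. Variations of the system matrices

We need perturbations whose degree in $z$ exceeds that of the model by an integer $t\ge0$. We also allow different state matrices on the output and input sides.

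**Definition 2.** *Let $(C,A(z))$ and $(A'(z),B)$ have orders $a$ and $b$, with $A$ and $A'$ of degree at most $d$. Put $\mathcal R=(\lambda I-A)^{-1}$ and $\mathcal R'=(\lambda I-A')^{-1}$. A* $t$-variation *is a triple $(X,Y,Z)$ of polynomial matrices in $z$, of sizes $a\times b$, $a\times m$, $p\times b$ and degrees at most $t+d$, $t$, $t$. Its response is*

$$\Lambda=C\mathcal RX\mathcal R'B+C\mathcal RY+Z\mathcal R'B.\tag{4}$$

*The variation is* $T$-invisible *if $\Lambda=O(\lambda^{-T-1})$. It is* trivial *if*

$$(X,Y,Z)=(AS-SA',\,-SB,\,CS)\tag{5}$$

*for a polynomial matrix $S$ of degree at most $t$.*

Trivial variations have zero response, because $AS-SA'=S(\lambda I-A')-(\lambda I-A)S$. By a variation of $\theta$ we mean the case $A'=A$. Then $\Lambda$ is the first-order change of $C\mathcal RB=\sum_jM_j\lambda^{-j-1}$. In particular, the $T$-invisible $0$-variations form the kernel of the Jacobian of $\Phi_T$.

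**Theorem 1.** *Suppose that*

$$\nu(T)+tT\ge d\alpha\beta+(t+1)(\alpha+\beta).\tag{6}$$

*Then, for generic $\theta$, every $T$-invisible $t$-variation of $\theta$ is trivial, with a unique $S$. The same holds when the entries of $\theta$ are indeterminates and the variations have coefficients in the field $\mathbb R(\theta)$.*

The proof, given at the end of this section, tests the rank on the following network.

### B. A triangular test network

Choose complex numbers $\mu_1,\dots,\mu_n$ and polynomials $\phi_1,\dots,\phi_{n-1}\in\mathbb C[z]$ of degree exactly $d$. Let $A(z)$ be the upper triangular matrix with entries

$$A_{kk}=\mu_k,\qquad A_{ik}=\mu_k-\phi_{k-1}(z)\quad(i<k).\tag{7}$$

Let $E$ have ones on the diagonal, $-1$ on the superdiagonal and zeros elsewhere. Then $\Omega=E(\lambda I-A)$ is bidiagonal, with $\Omega_{ii}=\lambda-\mu_i$ and $\Omega_{j,j+1}=-(\lambda-\phi_j)$.

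Fix two intervals $\mathcal I,\mathcal J\subset\{1,\dots,n\}$ of sizes $a,b\ge1$, which may overlap. We apply Definition 2 to the single-output pair $(\mathbf c,A_{\mathcal I})$ and the single-input pair $(A_{\mathcal J},\mathbf b)$, where $\mathbf c=[1\;0\cdots0]$ and $\mathbf b$ is the all-ones column. We call this the *block* $(\mathcal I,\mathcal J)$.

Let $u$ be the first row of $\Omega_{\mathcal I}^{-1}$ and $v$ the last column of $\Omega_{\mathcal J}^{-1}$. Then $\mathbf c\mathcal R=uE_{\mathcal I}$ and $\mathcal R'\mathbf b=v$. Writing $\chi_{\mathcal I}=\prod_{l\in\mathcal I}(\lambda-\mu_l)$, substitution gives

$$\begin{aligned}\chi_{\mathcal I}u_i&=\prod_{l\in\mathcal I,\,l<i}(\lambda-\phi_l)\prod_{l\in\mathcal I,\,l>i}(\lambda-\mu_l),\\ \chi_{\mathcal J}v_k&=\prod_{l\in\mathcal J,\,l<k}(\lambda-\mu_l)\prod_{l\in\mathcal J,\,l>k}(\lambda-\phi_{l-1}).\end{aligned}\tag{8}$$

**Lemma 1.** *For generic $(\mu,\phi)$, every $t$-variation of the block $(\mathcal I,\mathcal J)$ with zero response is trivial.*

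The proof is in Appendix A. To pass from invisibility to zero response, we use the following interpolation result, proved in Appendix B.

**Lemma 2.** *Let $V=V_0\oplus V_1\lambda\oplus\dots\oplus V_k\lambda^k$, where the $V_i$ are finite-dimensional subspaces of $\mathbb C[z]$. Let $L$ be an integer and $e_1,\dots,e_q$ positive integers such that*

1) *$\dim V_i\ge L-di$ for $0\le i<k$;*
2) *$d(e_h+h-1)\le L$ for $1\le h\le q$;*
3) *$\dim V\le d(e_1+\dots+e_q)$.*

*Then there are $\psi_1,\dots,\psi_q\in\mathbb C[z]$ of degree exactly $d$ with the following property: if $P(\lambda,z)\in V$ and $\psi_h^{e_h}$ divides $P(\psi_h(z),z)$ for every $h$, then $P=0$.*

**Lemma 3.** *Suppose that (6) holds, $a\le\alpha$ and $b\le\beta$. For generic $(\mu,\phi)$, every $T$-invisible $t$-variation of the block $(\mathcal I,\mathcal J)$ is trivial.*

*Proof:* Put $\sigma=a+b$, and consider the polynomial

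$$P=\chi_{\mathcal I}\chi_{\mathcal J}\Lambda=(\chi_{\mathcal I}u)E_{\mathcal I}X(\chi_{\mathcal J}v)+(\chi_{\mathcal I}u)E_{\mathcal I}Y\chi_{\mathcal J}+\chi_{\mathcal I}Z(\chi_{\mathcal J}v).$$

By Lemma 1 it suffices to prove $P=0$. Invisibility gives $\deg_\lambda P<\sigma-T$, so we may assume $T<\sigma$.

*Step 1: degrees.* Give $z$ weight $1$ and $\lambda$ weight $d$. By (8), $P$ has weighted degree at most $d(\sigma-1)+t$. With $L=d(\sigma-1)+t+1$, it therefore belongs to

$$V=\Big\{\sum_{0\le i<\sigma-T}P_i(z)\lambda^i:\ \deg P_i<L-di\Big\}.$$

Using (6) and $\binom\sigma2=\binom a2+\binom b2+ab$, we get

$$\dim V=d\binom\sigma2+(t+1)\sigma-\nu(T)-tT\le d\binom a2+d\binom b2.\tag{9}$$

*Step 2: divisibility.* For $1\le j<n$, let $\mathcal L_j'=\{l\in\mathcal I:l>j\}$ if $j\in\mathcal I$, and let $\mathcal L_j''=\{l\in\mathcal J:l\le j\}$ if $j+1\in\mathcal J$. Otherwise the respective set is empty. The two sets are disjoint.

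Substitute $\lambda=\phi_j(z)$ in (8). Each entry of $\chi_{\mathcal I}u$ then vanishes or contains the factor $\prod_{l\in\mathcal L_j'}(\phi_j-\mu_l)$, and $\chi_{\mathcal I}$ contains this factor too. The same holds for $\chi_{\mathcal J}v$ and $\chi_{\mathcal J}$ with $\mathcal L_j''$. Hence

$$\prod_{l\in\mathcal L_j'\cup\mathcal L_j''}(\phi_j(z)-\mu_l)\quad\text{divides}\quad P(\phi_j(z),z).\tag{10}$$

*Step 3: multiplicities.* Put $f_j=|\mathcal L_j'|+|\mathcal L_j''|$. The nonzero values of $|\mathcal L_j'|$ are $1,\dots,a-1$, and those of $|\mathcal L_j''|$ are $1,\dots,b-1$, each taken once. Thus $\sum_jf_j=\binom a2+\binom b2$.

Among any $h$ indices with $f_j>0$, one has $f_j\le\sigma-h$. Indeed, if both sets are nonempty at all $h$ indices, then the average of $f_j$ is at most $\sigma-h-1$. Otherwise, by symmetry, suppose that $\mathcal L_j''$ is empty at exactly $g\ge1$ of them. Then $g\ge h-b+1$, and one of these $g$ indices has $f_j\le a-g\le\sigma-h-1$.

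Consequently, the positive $f_j$, listed in decreasing order as $e_1,\dots,e_q$, satisfy $e_h\le\sigma-h$. Together with Step 1, this verifies all the conditions of Lemma 2.

*Step 4: genericity.* Consider the linear map sending $P\in V$ to the remainders of the divisions in (10). Its matrix is polynomial in $\mu$, the coefficients of the $\phi_j$, and the inverses of their leading coefficients. By Lemma 2, it is injective for $\mu=0$ and a suitable $\phi$. It is therefore injective for generic $(\mu,\phi)$, and (10) gives $P=0$. ■

### C. Proof of Theorem 1

Partition $\{1,\dots,n\}$ into consecutive nonempty intervals $\mathcal I_1,\dots,\mathcal I_p$ of size at most $\alpha$. Partition it again into consecutive nonempty intervals $\mathcal J_1,\dots,\mathcal J_m$ of size at most $\beta$. Take $A(z)$ from (7), with $(\mu,\phi)$ chosen so that Lemma 3 holds for all $pm$ blocks. Let row $g$ of $C$ select the first coordinate of $\mathcal I_g$, and let column $h$ of $B$ be the indicator vector of $\mathcal J_h$.

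Split a variation into the pieces

$$\xi_{gh}=\big(X[\mathcal I_g,\mathcal J_h],\;Y[\mathcal I_g,h],\;Z[g,\mathcal J_h]\big).$$

Since $A$ is upper triangular, entry $(g,h)$ of (4) is the response of $\xi_{gh}$ in the block $(\mathcal I_g,\mathcal J_h)$, plus terms in the other pieces $\xi_{g'h'}$ with $g'\ge g$ and $h'\le h$. The equations for invisibility are therefore block triangular. By Lemma 3, their solution space has dimension at most

$$\sum_{g,h}(t+1)|\mathcal I_g||\mathcal J_h|=(t+1)n^2.$$

This bound is certified by a nonzero minor, which is a polynomial in $\theta$ with integer coefficients. Hence it holds for generic real $\theta$ and over $\mathbb R(\theta)$.

In both settings $(C,A(z))$ is observable over the rational functions of $z$. If the right side of (5) vanishes, then $CA^jS=CSA^j=0$ for all $j$, so $S=0$. The trivial variations thus have dimension $(t+1)n^2$ and fill the solution space. ■

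## V. The shortest horizon for a single subsystem

### A. Lower bounds and uniqueness among nearby models

**Theorem 2.** *For generic $\theta$, the following hold.*

1) *If $pm\,\nu(T)<dn^2+n(p+m)$, then there is a smooth curve through $\theta$ along which $\Phi_T$ is constant, while a later Markov parameter has nonzero derivative at $\theta$. In particular, $\theta$ is not isolated at horizon $T$.*
2) *If $\nu(T)\ge d\alpha\beta+\alpha+\beta$, then $\theta$ is isolated at horizon $T$.*

*When $p$ and $m$ divide $n$, the two conditions are complementary.*

*Proof:* The Jacobian of $\Phi_T$ has constant rank near a generic $\theta$. The level set through $\theta$ is therefore locally a manifold, whose tangent space consists of the $T$-invisible $0$-variations.

In case 1), its dimension is at least $(d+1)n^2+n(p+m)-pm\,\nu(T)>n^2$, so some tangent vector is nontrivial. By Theorem 1 with $t=0$ and a sufficiently large horizon, this vector changes some Markov parameter.

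In case 2), Theorem 1 with $t=0$ shows that the level set has dimension $n^2$. The map sending $Q$ to the transformed tuple takes values in the level set, and its derivative at $Q=I$ is the injective map (5). By the inverse function theorem, its image contains a neighborhood of $\theta$ in the level set. ■

Without divisibility, the parameter count need not be attained.

**Proposition 1.** *Let $d=2$, $n\ge4$ and $m=n-1$. If $3pT^2<11n+4p$, then a generic $\theta$ is not isolated at horizon $T$.*

The proof is in Appendix C. For $(n,p,m)=(9,2,8)$ and $T=4$, there are 256 data for 252 degrees of freedom, yet a continuum of non-similar networks fits them. For $p=2$, $m=n-1$ and large $n$, the count asks for $T^2\approx3n/2$, whereas $T^2\ge11n/6$ is necessary.

### B. Uniqueness among all models

Theorem 2 leaves open the existence of distant models with the same data. The case $t=d$ of Theorem 1 excludes them.

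**Theorem 3.** *Suppose that*

$$\nu(T)>d\alpha\beta+(d+1)(\alpha+\beta).\tag{11}$$

*Then every coefficient of every $M_j$ is a rational function of $\Phi_T$. For generic $\theta$, any tuple $\theta'$ of the same dimensions with $\Phi_T(\theta')=\Phi_T(\theta)$ has the same infinite Markov sequence. If also $p+m\ge3$, a generic $\theta$ is determined at horizon $T$.*

*Proof: Step 1: the time shift as a derivation.* Let $\mathbb F=\mathbb R(\theta)$, and let $\mathbb K$ be the subfield generated over $\mathbb R$ by the entries of $\Phi_T$. Define $\mathbb R$-linear derivations $\mathcal S_0,\dots,\mathcal S_d$ of $\mathbb F$ by

$$\mathcal S_iB=A_iB,\qquad \mathcal S_iC=0,\qquad \mathcal S_iA_l=0\quad(0\le l\le d).$$

Let derivations act coefficientwise on $\mathbb F[z]$, and put $\mathcal S=\sum_iz^i\mathcal S_i$. Then $\mathcal SB=A(z)B$, so

$$\mathcal SM_j=M_{j+1}\qquad(j\ge0).\tag{12}$$

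*Step 2: a derivation that preserves $\mathbb K[z]$.* Choose a transcendence basis $\eta_1,\dots,\eta_q$ of $\mathbb K$ over $\mathbb R$ and extend it to one of $\mathbb F$. The partial derivatives $\partial_l=\partial/\partial\eta_l$, $1\le l\le q$, extend to derivations of $\mathbb F$. Differentiating minimal polynomials over $\mathbb R(\eta_1,\dots,\eta_q)$ shows that $\partial_l\mathbb K\subset\mathbb K$, and that $\mathcal S_i$ agrees on $\mathbb K$ with $\sum_l(\mathcal S_i\eta_l)\partial_l$.

By (12), the equations

$$\sum_{l=1}^qg_l(z)\,\partial_lM_j(z)=M_{j+1}(z),\qquad0\le j\le T-2,\tag{13}$$

thus have a solution with $g_l\in\mathbb F[z]$ and $\deg g_l\le d$. They are linear equations in the coefficients of the $g_l$, and all their data lie in $\mathbb K$. Hence they also have a solution with $g_l\in\mathbb K[z]$ and $\deg g_l\le d$. For this solution, $\mathcal D=\sum_lg_l(z)\partial_l$ maps $\mathbb K[z]$ into itself.

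*Step 3: extension to all $j$.* Apply the derivation $\mathcal D-\mathcal S$ to $(A(z),B,C)$. The result is a $d$-variation over $\mathbb F$. By the product rule, its response is

$$\sum_{j\ge0}\big((\mathcal D-\mathcal S)M_j\big)\lambda^{-j-1}.$$

By (12) and (13), it is $(T-1)$-invisible. Since $\nu(T-1)+d(T-1)=\nu(T)-1$, condition (11) is exactly (6) for $t=d$ and horizon $T-1$. By Theorem 1 the variation is trivial, so its response is zero.

Thus $\mathcal DM_j=M_{j+1}$ for all $j$, and $M_j=\mathcal D^jM_0$ has coefficients in $\mathbb K$. This is the first assertion.

Clearing denominators gives a polynomial identity $g(\Phi_T)\,\Phi_{2n}=f(\Phi_T)$ in $\theta$, where $g$ is scalar and $g\circ\Phi_T\not\equiv0$. Suppose that $g(\Phi_T(\theta))\ne0$ and $\Phi_T(\theta')=\Phi_T(\theta)$. Evaluating the identity at both tuples gives $\Phi_{2n}(\theta')=\Phi_{2n}(\theta)$. The difference of the two Markov sequences satisfies a monic recurrence of order $2n$, so it vanishes identically. This is the second assertion.

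*Step 4: a constant similarity.* By transposition we may assume $p\ge2$. Generically, $(C,A(z_0))$ is observable at every $z_0\in\mathbb C\cup\{\infty\}$, where $A(\infty)$ means $A_d$. To see this, note that the property is Zariski open, because projection along the projective line is a closed map. It holds for $A(z)=\mathrm{diag}(1,\dots,n)+z^dJ$, with $J$ the upper shift, when $C$ contains the rows $[1\;0\cdots0]$ and $[1\cdots1]$. The first row gives observability for $z_0\neq0$, and the second for $z_0=0$.

A generic $\theta$ is also controllable over $\mathbb R(z)$, hence minimal over that field. Since $\theta'$ has the same order and Markov sequence, the state-space isomorphism theorem gives a similarity $Q(z)$ over $\mathbb R(z)$. It satisfies

$$CA(z)^jQ(z)=C'A'(z)^j\qquad(j\ge0).$$

At a finite pole $z_0$ of $Q$, the leading Laurent coefficient would be annihilated by every $CA(z_0)^j$, which is impossible. So $Q$ is a polynomial. If its degree were positive, its leading coefficient would be annihilated by every $CA_d^j$, which is also impossible. Hence $Q$ is constant. ■

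**Remark 1.** *For $p=m=1$, the transposed system has the same Markov sequence. In that case Theorem 3 asserts only that the sequence is recovered.*

### C. The optimal horizon

**Corollary 1.** *If $p+m\ge3$, then (1) holds for every $d\ge1$. If moreover $d=2$ and $p=m$ divides $n$, then $T_0\le T^*\le T_0+2$, where $T_0=\lceil\sqrt{2\alpha(\alpha+1)}\,\rceil$.*

*Proof:* We have $\frac d2T(T-1)<\nu(T)\le\frac d2T(T+1)$. Theorem 2 gives $T^*(T^*+1)\ge2n^2/(pm)$, which implies the lower bound in (1).

Since $d+1\le2d$, condition (11) holds once $T-1\ge\sqrt{2(\alpha+2)(\beta+2)}$. Also,

$$(\alpha+2)(\beta+2)\le\frac{(n+3\max\{p,m\})^2}{pm}.$$

Hence $T^*\le n\sqrt{2/(pm)}+3\sqrt{2\max\{p,m\}/\min\{p,m\}}+2$, which implies the upper bound.

In the special case, Theorem 2 gives $T^*\ge T_0$. As $T_0\ge\alpha$, we have $(T_0+2)^2>2\alpha^2+6\alpha$, which is (11). ■

## VI. Numerical comparison

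Table I evaluates the bounds for nearest-neighbor coupling, $d=2$.

**Table I.** Number of Markov parameters.

| $(n,p,m)$ | Needed in [1], by (2) | Needed per frequency, by (3) | Necessary, by Theorem 2 | Sufficient, by Theorem 3 |
|---|---|---|---|---|
| $(20,2,2)$ | 21 | 20 | 15 | 17 |
| $(100,2,2)$ | 101 | 100 | 72 | 73 |
| $(100,2,20)$ | 101 | 55 | 24 | 26 |
| $(1000,2,100)$ | 1001 | 510 | 103 | 108 |

The comparison concerns the realization stage. If the Markov parameters are obtained by the rank minimization of [1], rather than by impulse experiments, the hypotheses of that first stage must still be met.

## VII. Conclusion

For fixed $p,m$ with $p+m\ge3$, a generic homogeneous chain of known order is determined by $n\sqrt{2/(pm)}+O(1)$ exact Markov parameters, and this cannot be improved beyond the additive constant. For large $n$, the coupling therefore shortens the required experiment, although it adds unknowns. It remains open to find a polynomial-time algorithm at this horizon, to quantify its sensitivity to noise, and to determine the exact threshold in all dimensions.

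## Appendix A
## Proof of Lemma 1

We assume that the $\mu_l$ are distinct, and that $\phi_j-\mu_l$ and $\phi_{j'}-\mu_l$ have no common zero when $j\ne j'$. Both conditions are generic.

*Step I: a rational $S$ exists.* Work over $\mathbb C(z)$. Evaluating the polynomials $\chi_{\mathcal I}u_i$ in (8) at $\lambda=\mu_l$, $l\in\mathcal I$, gives a nonsingular triangular matrix. They therefore form a basis of the polynomials in $\lambda$ of degree less than $a$, and $(\mathbf c,A_{\mathcal I})$ is observable. Likewise, the $\chi_{\mathcal J}v_k$ form a basis of the polynomials of degree less than $b$.

It follows that $(X,Y,Z)\mapsto\chi_{\mathcal I}\chi_{\mathcal J}\Lambda$ maps $\mathbb C(z)^{ab+a+b}$ onto the polynomials of degree less than $a+b$. Indeed, the $X$ term supplies all polynomials of degree at most $a+b-2$, and the $Y$ term supplies one of degree $a+b-1$. The kernel thus has dimension $ab$. The map (5) is injective by observability, so every triple with zero response has the form (5) with a rational $S$.

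*Step II: $S$ has no finite pole.* Suppose that $S$ has a pole at $z_0$, with leading coefficient $S_0\neq0$. Since $X,Y,Z$ are polynomials,

$$A_{\mathcal I}(z_0)S_0=S_0A_{\mathcal J}(z_0),\qquad S_0\mathbf b=0,\qquad\mathbf cS_0=0.$$

Both state matrices have simple eigenvalues. The first equation therefore gives $S_0=\sum_{l\in\mathcal I\cap\mathcal J}\gamma_lx_ly_l$, where the column $x_l$ is a right eigenvector of $A_{\mathcal I}(z_0)$ and the row $y_l$ is a left eigenvector of $A_{\mathcal J}(z_0)$, both for $\mu_l$.

Choose $l$ with $\gamma_l\ne0$. The other two equations give $y_l\mathbf b=0$ and $\mathbf cx_l=0$. Hence neither $u_l(\lambda,z_0)$ nor $v_l(\lambda,z_0)$ has a pole at $\lambda=\mu_l$. By (8), $\phi_j(z_0)=\mu_l=\phi_{j'}(z_0)$ for some $j<l\le j'$, contrary to our assumption.

*Step III: $\deg S\le t$.* Suppose that $\deg S>t$, and let $S_0$ now be its leading coefficient. Comparing top coefficients in (5) gives $(A_d)_{\mathcal I}S_0=S_0(A_d)_{\mathcal J}$ and $\mathbf cS_0=0$. Thus $\mathbf c\,((A_d)_{\mathcal I})^iS_0=0$ for all $i\ge0$. By (7), $(A_d)_{\mathcal I}$ is strictly upper triangular with no zero on its superdiagonal, so it is observable from $\mathbf c$. Hence $S_0=0$, a contradiction. ■

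## Appendix B
## Proof of Lemma 2

We use induction on $q$. If $q=0$, condition 3) gives $V=0$. Let $q\ge1$ and $e=e_1$.

*Step I: imposing the first condition.* Choose a point $z_1$ at which the Wronskian of each nonzero $V_i$ does not vanish, and put $w=z-z_1$. Reduction of $V_i$ modulo $w^l$ is then surjective for $l\le\dim V_i$ and injective for $l\ge\dim V_i$. Define

$$\pi:V\to\mathbb C[w]/(w^{de}),\qquad\pi(P)=P(w^d,z).$$

Let $U_i=\pi\big(\bigoplus_{l\ge i}V_l\lambda^l\big)$, with $U_{k+1}=0$. Let $W_i\subset V_i$ consist of the coefficients of $\lambda^i$ in those elements of $\ker\pi$ that are divisible by $\lambda^i$. Put $W=\bigoplus_iW_i\lambda^i$. The rank–nullity theorem gives

$$\dim W_i=\dim V_i-(\dim U_i-\dim U_{i+1}),\qquad\dim W=\dim V-\dim U_0.\tag{14}$$

*Step II: the induction hypothesis applies to $W$.* For $i<k$, conditions 1) and 2) give $\dim V_i\ge de-di$. So $U_i$ is the whole ideal $(w^{di})$ of $\mathbb C[w]/(w^{de})$. Consecutive ideals of this form differ in dimension by at most $d$. By the choice of $z_1$, one of two cases occurs at the top index.

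- If $U_k=(w^{dk})$, then (14) gives $\dim W_i\ge(L-d)-di$ for all $i<k$.
- Otherwise $\pi$ is injective on $V_k\lambda^k$. Then $W_k=0$, and the same inequality holds for all $i<k-1$.

In the second case with $k=0$, we have $W=0$. In all other cases $U_0$ is the whole ring, so $\dim W=\dim V-de$. Then $W$ satisfies the conditions of the lemma with $L-d$, the integers $e_2,\dots,e_q$, and top index $k$ or $k-1$. In every case, there are $\psi_2,\dots,\psi_q$ whose divisibility conditions have no nonzero solution in $W$.

*Step III: returning to $V$.* Put $\psi_1=\tau w^d$ with $\tau\ne0$. The elements of $V$ satisfying the first divisibility condition form the space

$$V(\tau)=\{P(\lambda/\tau,z):P\in\ker\pi\}.$$

For each $i$, lift a basis of $W_i$ to elements $P\in\ker\pi$ divisible by $\lambda^i$. Together these lifts form a basis of $\ker\pi$. The corresponding polynomials $\tau^iP(\lambda/\tau,z)$ form a basis of $V(\tau)$, and they converge to a basis of $W$ as $\tau\to\infty$.

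The remainders for $\psi_2,\dots,\psi_q$ define a fixed linear map that is injective on $W$. It is therefore injective on $V(\tau)$ for large $\tau$, which completes the induction. ■

## Appendix C
## Proof of Proposition 1

Let $B$ have full column rank. After constant changes of the state and input coordinates, $B=\begin{bmatrix}I_{n-1}\\0\end{bmatrix}$. The first $n-1$ entries of the last row of $A(z)$ have three coefficient vectors. A further change of coordinates, preserving the form of $B$, therefore makes that row vanish outside its last four positions.

Choose $K(z)$ of degree at most two so that the first $n-1$ rows of $A'=A+BK$ vanish. Then

$$A'=\mathrm{diag}(0,A''),\qquad B=\mathrm{diag}(I_{n-4},B''),$$

with $A''$ of size $4\times4$ and $B''$ of size $4\times3$. Put $\mathcal R'=(\lambda I-A')^{-1}$, so that $\mathcal RB(I+K\mathcal R'B)=\mathcal R'B$. The response of a $0$-variation of $\theta$ satisfies

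$$\Lambda\,(I+K\mathcal R'B)=C\mathcal RX'\mathcal R'B+C\mathcal RY+Z\mathcal R'B,\qquad X'=X+YK.$$

The substitution $X\mapsto X'$ preserves the degree bound. Since $I+K\mathcal R'B=I+O(\lambda^{-1})$, the variation is $T$-invisible exactly when the right side is $O(\lambda^{-T-1})$.

Let $X'$, $Y$ and $Z$ be supported on their last four, three and four columns, respectively. This subspace has dimension $12n+3n+4p$. The right side then has at most three nonzero columns, so invisibility imposes at most $3pT^2$ linear equations.

For a trivial variation in this subspace, $Y=-SB$ forces the first $n-4$ columns of $S$ to vanish. Such variations span at most $4n$ dimensions. If $3pT^2<11n+4p$, there is thus a nontrivial $T$-invisible variation, and the argument for part 1) of Theorem 2 applies. ■
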